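# The Bettor's Curse: Jury Theorems for One-Shot Markets with Rational Traders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Airiau, Dupuis and Grossi showed that information markets with price-taking traders reproduce weighted majority elections. We study their one-shot market in Bayes–Nash equilibrium, adding a fixed subsidy so that rational traders are willing to take part. The setting is the binary Condorcet model, with competences $q_i$ bounded away from $1$. Let $k=1$ if all traders are risk neutral, and $k=2$ if all have risk aversion within fixed positive bounds. We prove that some finite subsidy makes the market's error vanish as the jury grows if and only if $q_\infty=\limsup q_i$ exceeds $1/2$ and $\sum_i(q_i-q_\infty)_+^k<\infty$. For $n$ i.i.d. competences whose density has a finite positive limit at the top of its support, every equilibrium errs with probability $\exp(-\Theta(n^{k/(k+1)}))$, against $\exp(-\Theta(n))$ for simple majority. For $k=2$, the negative results extend to all one-shot markets that take stakes at common, non-increasing odds and have bounded price impact and bounded loss. Finally, we give a bounded-loss market outside this class whose unique equilibrium with risk-neutral traders is the optimal weighted majority election.

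## 1 Introduction

A group that must choose between two hypotheses can hold an election or open a market. If its members observe conditionally independent signals, the best election weighs each vote by the log-odds of the voter's competence [8,17]. This rule, called *perfect majority*, is hard to use because the organizer rarely knows the competences. Airiau, Dupuis and Grossi [1] proposed letting a market supply the weights. They showed that risk-neutral traders reproduce simple majority, that Kelly traders reproduce a weighted majority, and that heavily taxed Kelly traders approach perfect majority.

Those traders take the price as given and draw no inference from it, and the study of Nash equilibria is left open in [1]. We therefore ask: *does a market still track the truth as an election does, once its traders understand whom they are betting against?*

There is a reason to doubt it. Winning stakes are paid out of losing ones, so in a large market a juror profits only if she is more competent than the average of those who trade. When the less competent withdraw, that average rises and further jurors withdraw. We call this the *bettor's curse*. A subsidy halts the process, and we determine where.

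**Contribution.** We work in the binary model of [1], with competences bounded away from $1$. Traders act once and simultaneously, and each backs at most one alternative. The operator seeds both sides with a fixed amount. Either all traders are risk neutral ($k=1$), or all are risk averse within common bounds, with possibly different utilities ($k=2$). The results cover all equilibria, including mixed and asymmetric ones.

- *A jury theorem.* Some finite seed drives the error to zero exactly when $q_\infty>1/2$ and $\sum_i(q_i-q_\infty)_+^k<\infty$ (Theorem 2). Otherwise, not even the full order book reveals the truth. For any seed, a bounded number of experts can silence an arbitrarily large crowd (Corollary 1).
- *Rates.* For i.i.d. competences whose density has a finite positive limit at the top of its support, the market has the accuracy of a jury of order $\sqrt n$ if $k=1$, and of order $n^{2/3}$ if $k=2$ (Theorem 3). For a common smooth risk-averse utility, we find the limiting voting weights and the exact constant in the exponent (Theorem 4).
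- *Other markets.* For $k=2$, the negative results hold for every one-shot market with common, non-increasing odds, bounded price impact and bounded loss. Outside this class, a market that takes orders in securities rather than money implements perfect majority for risk-neutral traders. For risk-averse traders with i.i.d. competences, it comes arbitrarily close to the optimal error exponent (Theorem 5).

The market of [1] is a parimutuel pool, and the closest earlier work concerns simultaneous parimutuel betting with private information [11,19,20]. In particular, Ottaviani and Sørensen use equilibria in cutoff strategies to explain the favorite–longshot bias. We study instead the accuracy of the decision under a fixed total subsidy, with freely chosen stakes. The withdrawal of weaker traders is a form of adverse selection [2], and its unsubsidized extreme is the no-trade theorem [15]. Its electoral counterpart is the swing voter's curse [7], under which a positive fraction of a large electorate can still vote [14]. For majority voting, an exact condition for the jury theorem is given in [3].

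**Paper outline.** Section 2 sets up the model. Section 3 determines who trades, and Section 4 derives the jury theorem and the rates. Section 5 recovers perfect majority. Section 6 gives examples and Section 7 discusses limitations.

## 2 Preliminaries

### 2.1 Juries and their accuracy

The true state $\omega$ is uniform on $\{A,B\}$. For an alternative $x$ we write $\bar x$ for the other one, and $\mathbb P_x,\mathbb E_x$ for probability and expectation given $\omega=x$. Fix $\bar q\in(1/2,1)$ and put $\rho=(1-\bar q)/\bar q$.

Juror $i\in\{1,\dots,n\}$ has a *competence* $q_i$ drawn from a distribution $F_i$ on $[1/2,\bar q]$, independently of the state and of the other competences. Her signal $y_i$ equals $\omega$ with probability $q_i$. She privately observes her *type* $(q_i,y_i)$, and types are independent given $\omega$. The $F_i$ are commonly known among the jurors. Point masses give the fixed competence profiles of [1].

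Her belief $b_i^x$ in $x$ is $q_i$ if $y_i=x$, and $1-q_i$ otherwise. Unconditionally, $y_i$ is uniform and independent of $q_i$. If $g\ge0$ depends only on her type and private randomization, Bayes' rule gives $\mathbb E_xg=2\,\mathbb E[b_i^xg]$. Hence
$$2(1-\bar q)\,\mathbb Eg\le\mathbb E_xg\le2\,\mathbb Eg,\qquad \mathbb E_{\bar x}g\ge\rho\,\mathbb E_xg.\tag{1}$$

Let $\lambda_i=\ln(b_i^A/b_i^B)$. Perfect majority follows the sign of $\sum_i\lambda_i$, the log-odds of $A$ given all types. If all $F_i$ equal some $F$ not concentrated at $1/2$, Cramér's theorem [6] shows that it errs with probability $\beta^{n+o(n)}$, where
$$\beta=\mathbb E\big[2\sqrt{q_i(1-q_i)}\big]<1.$$
Simple majority then errs with probability $e^{-\Theta(n)}$. Strategic voters who share an interest in the truth have an equilibrium that does at least as well [13].

Suppose each juror chooses an action, possibly abstention, from her type and private randomization. The *turnout* $K$ is the expected number who do not abstain.

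**Lemma 1.** *Every decision rule based on the jurors' actions errs with probability at least $\frac12(2-2\bar q)^{2K}$.*

*Proof.* Let $a_i$ be the probability that $i$ does not abstain. For an event $G$ determined by her action, $|\mathbb P_A(G)-\mathbb P_B(G)|\le2(2\bar q-1)\mathbb P(G)$. Either $G$ or its complement has probability at most $\min(1/2,a_i)$. So the total variation distance $d_i$ between the two laws of her action is at most $(2\bar q-1)\min(1,2a_i)$, and $1-d_i\ge(2-2\bar q)^{2a_i}$. Coupling the jurors separately makes the action profiles in the two states coincide with probability at least $\prod_i(1-d_i)$. On that event the rule errs in one of the two states. ∎

### 2.2 Markets, utilities and equilibria

Each juror has one unit of money. All simultaneously submit an *order* $s_i=(s_i^A,s_i^B)\in[0,1]^2$ with at most one positive entry. The *stake* is $|s_i|=s_i^A+s_i^B$, and the zero order is abstention. A market sets *odds* $R^A(\mathbf s),R^B(\mathbf s)>0$, and the profit of $i$ is
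$$\pi_i=s_i^\omega R^\omega(\mathbf s)-s_i^{\bar\omega}.$$

**Definition 1.** In the *Condorcet market with seed $\sigma>0$*, the pool on $x$ is $P^x=\sigma+\sum_is_i^x$ and the $x$-security costs $P^x/(P^A+P^B)$. Thus $R^x=P^{\bar x}/P^x$. The market selects the alternative with the higher price, and its *error* is $\mathbb P(P^\omega\le P^{\bar\omega})$.

Setting $\sigma=0$ gives the clearing price of [1], but then risk-averse Bayesian traders accept no bets [15]. The seed is a bounded subsidy, since
$$\sum_i\pi_i=\sigma(1-R^\omega)\le\sigma.\tag{2}$$

**Definition 2.** A market is a *$(\Lambda,S)$-market* if it has:

1. *non-increasing odds:* $R^x$ is non-increasing in each $s_i^x$;
2. *bounded price impact:* $|\ln R^x(\mathbf s)-\ln R^x(\mathbf t)|\le\Lambda\sum_{i,y}|s_i^y-t_i^y|$;
3. *bounded loss:* $\sum_i\pi_i\le S$ always.

Such a market need not be anonymous, and may be tailored to $n$, the $F_i$ and the utilities. The Condorcet market is a $(1/\sigma,\sigma)$-market.

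**Utility.** Trader $i$ values a profit $z$ at $v_i(z)$. The function $v_i$ is increasing, concave and differentiable on $(-1,\infty)$, is extended to $-1$ by its limit, and has $v_i(0)=0$ and $v_i'(0)=1$. We consider two kinds of population.

- *Risk neutral* ($k=1$): $v_i(z)=z$ for all $i$. These are the Naive utilities of [1].
- *Risk averse* ($k=2$): for some $\kappa\ge1$ common to all traders,
$$v_i(z)\le z-z^2/\kappa\quad(|z|\le1),\qquad v_i(z)\ge z-\kappa z^2\quad(z\ge-\tfrac12).\tag{3}$$

Any utility with a finite negative second derivative at $0$ satisfies (3) for some $\kappa$. The Kelly utility $\ln(1+z)$ does so with $\kappa=4$.

**Equilibria.** An *equilibrium* is a Bayes–Nash equilibrium in possibly mixed strategies. A Bayesian game has one if its type and action spaces are compact metric, its payoffs are continuous, and the law of the types is absolutely continuous with respect to the product of its marginals [16]. This applies here. If $v_i(-1)=-\infty$, we first remove the stakes close to $1$, which are worse than abstaining.

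Statements about types and orders hold almost surely. Positive constants $c,C$ may change from line to line, but never depend on $n$ or on the equilibrium.

## 3 Who Trades in Equilibrium

### 3.1 Expected odds and cutoffs

Fix an equilibrium of a $(\Lambda,S)$-market. Let $U_i$ be the expected utility of $i$ given her type. Since she may abstain and $v_i(z)\le z$,
$$U_i\ge0,\qquad\sum_i\mathbb EU_i\le\sum_i\mathbb E\pi_i\le S.\tag{4}$$
Let $m_i=\mathbb E|s_i|$, and call $M=\sum_im_i$ the *volume*. Let $R_i^x$ be the odds on $x$ when the order of $i$ is replaced by zero. Define
$$r^x=\mathbb E_xR^x,\qquad r_i^x=\mathbb E_xR_i^x,\qquad\tau^x=\frac1{1+r^x},\qquad\tau_i^x=\frac1{1+r_i^x}.$$
We call $\tau=\min_x\tau^x$ the *cutoff*, and put $\varepsilon_i=\max_x|\tau_i^x-\tau^x|$.

As odds are non-increasing, staking $s$ on $x$ gives $i$ an expected profit of at most $se_i^x$, where
$$e_i^x=b_i^x(1+r_i^x)-1=(b_i^x-\tau_i^x)(1+r_i^x)$$
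is her *edge*. She backs $x$ only if $e_i^x\ge0$. Therefore
$$i\text{ trades only if }q_i\ge\tau-\varepsilon_i.\tag{5}$$
Whatever her type, she loses her stake with probability at least $1-\bar q$. For risk-averse traders, (3) thus gives
$$0\le U_i\le\mathbb E[\pi_i\mid q_i,y_i,s_i]-\frac{1-\bar q}{\kappa}|s_i|^2,\qquad\text{so}\qquad\sum_i\mathbb E|s_i|^2\le\frac{\kappa S}{1-\bar q}.\tag{6}$$

The next two lemmas concern the Condorcet market, where we write $V=\sigma+M$. The first shows that a cutoff close to $\bar q$ forces a large volume.

**Lemma 2.** *In the Condorcet market,*
$$\mathbb E_xP^{\bar x}\le r^x\,\mathbb E_xP^x,\qquad r^Ar^B\ge\rho^2,\qquad\bar q-\tau\ge\frac{(1-\rho)\sigma}{8V}.$$

*Proof.* If $s_j^{\bar x}>0$ then $s_j^x=0$. By conditional independence and Jensen's inequality,
$$\mathbb E_x\frac{s_j^{\bar x}}{P^x}=\mathbb E_xs_j^{\bar x}\cdot\mathbb E_x\frac1{P^x-s_j^x}\ge\frac{\mathbb E_xs_j^{\bar x}}{\mathbb E_xP^x}.$$
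Also $\mathbb E_x[\sigma/P^x]\ge\sigma/\mathbb E_xP^x$. Summing gives the first claim. Together with (1), it yields
$$r^x\ge\frac{\rho\,\mathbb E_{\bar x}P^{\bar x}+(1-\rho)\sigma}{\mathbb E_xP^x}.$$
Multiplying over both $x$ gives the second claim. For the $x$ with the smaller value of $\mathbb E_xP^x$, which is at most $2V$, we get $r^x\ge\rho+(1-\rho)\sigma/(2V)$. This lower bound is at most $1$. The third claim follows because $1/(1+r)$ equals $\bar q$ at $r=\rho$ and has slope at most $-1/4$ on $[0,1]$. ∎

**Lemma 3.** *In the Condorcet market, suppose $r^A,r^B\le\bar r$. Then $\mathbb E_xP^x\ge cV$ and $\mathbb E_x(R_i^x)^4\le C$. If $i$ submits any order with stake $s$, the expected odds on $x$ in state $x$ are within $Cs/V$ of $r_i^x$. In particular,*
$$\varepsilon_i\le\max_x|r_i^x-r^x|\le Cm_i/V.$$
*The constants depend only on $\bar q$, $\bar r$ and $\min(\sigma,1)$.*

*Proof.* By (1), $\mathbb E_x(P^A+P^B)$ lies between $2(1-\bar q)V$ and $2V$. Lemma 2 then gives $\mathbb E_xP^x\ge2(1-\bar q)V/(1+\bar r)$.

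Let $W=P^x-s_i^x$ and $T=P^A+P^B-|s_i|$, so that $R_i^x=(T-W)/W$. Given $\omega=x$, both are sums of independent variables in $[0,1]$, once the seed is split into pieces. As $\mathbb E_xT\le2V$ and $V\ge\sigma$, we have $\mathbb E_xT^8\le CV^8$. As $W\ge\sigma P^x/(1+\sigma)$, we have $\mathbb E_xW\ge cV$. The Chernoff bound $\mathbb P_x(W\le\frac12\mathbb E_xW)\le e^{-\mathbb E_xW/8}$ and the inequality $W\ge\sigma$ give
$$\mathbb E_xW^{-8}\le(cV/2)^{-8}+\sigma^{-8}e^{-cV/8}\le CV^{-8}.$$
By Cauchy–Schwarz, $\mathbb E_x(T/W)^4\le C$ and $\mathbb E_x[T/W^2]\le C/V$. A stake $s$ on either side changes the odds on $x$ by at most $sT/W^2$. Averaging over the equilibrium order of $i$ and using (1) gives the last claim. ∎

### 3.2 The bettor's curse

We now show that the competence in excess of the cutoff is bounded in total, however large the jury is.

**Theorem 1.** *Every equilibrium satisfies*
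$$\sum_i\mathbb E(q_i-\tau)_+^k\le C\qquad\text{and}\qquad\sum_i\varepsilon_i^k\le C$$
*in each of the following cases.*

*(a) Traders are risk averse ($k=2$) and the market is any $(\Lambda,S)$-market. Here $C$ depends only on $\bar q,\kappa,\Lambda,S$. In the Condorcet market with $\sigma\ge1$, one can take $C=C'\sigma$ with $C'$ depending only on $\bar q,\kappa$.*

*(b) Traders are risk neutral ($k=1$) and the market is the Condorcet market. Here $C$ depends only on $\bar q,\sigma$.*

*Proof of (a).* Put $\eta=e^\Lambda-1$, so that $|e^{\pm\Lambda s}-1|\le\eta s$ for $s\in[0,1]$.

We first bound the $\varepsilon_i$. The ratio $R^x/R_i^x$ lies between $e^{-\Lambda|s_i|}$ and $e^{\Lambda|s_i|}$, and $s_i$ is independent of $R_i^x$ given the state. By Jensen's inequality and (1), $|\ln r^x-\ln r_i^x|\le2\eta m_i$. The function $1/(1+e^t)$ is $\frac14$-Lipschitz, so $\varepsilon_i\le\eta m_i/2$. By (6),
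$$\sum_i\varepsilon_i^2\le\frac{\eta^2\kappa S}{4(1-\bar q)}.$$

Next we bound the risk in the odds. Let $f_j=\mathbb E_x[R_i^x\mid s_1,\dots,s_j]$. With the earlier orders fixed, $f_j$ is within a factor $e^{\Lambda|s_j|}$ of its value $f_j^0$ at $s_j=0$. Its conditional variance is therefore at most $(f_j^0)^2\eta^2\,\mathbb E_x|s_j|^2$, and its conditional mean $f_{j-1}$ is at least $e^{-\Lambda}f_j^0$. Hence
$$\mathbb E_xf_j^2\le\big(1+\eta^2e^{2\Lambda}\mathbb E_x|s_j|^2\big)\,\mathbb E_xf_{j-1}^2.$$
Multiplying over $j$ and using (1) and (6),
$$\mathbb E_x(R_i^x)^2\le D\,(r_i^x)^2,\qquad D=\exp\!\Big(\frac{2\eta^2e^{2\Lambda}\kappa S}{1-\bar q}\Big).$$

Now write $b=b_i^x$ and $r=r_i^x$, and let $C_1=\Lambda+\kappa D\ge1$. By (3), staking $s\le1/2$ on $x$ has expected utility at least
$$b\big(sre^{-\Lambda s}-\kappa Dr^2s^2\big)-(1-b)(s+\kappa s^2)\ \ge\ s(1+r)(b-\tau_i^x)-C_1s^2(1+r)^2.$$
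Taking $s=(b-\tau_i^x)_+/(2C_1(1+r))$ shows that $U_i\ge(b_i^x-\tau_i^x)_+^2/(4C_1)$. The event $y_i=x$ has probability $1/2$ and is independent of $q_i$, so
$$\mathbb EU_i\ge\mathbb E(q_i-\tau_i^x)_+^2/(8C_1).$$
Choose $x$ with $\tau^x=\tau$. By (4),
$$\sum_i\mathbb E(q_i-\tau)_+^2\le16C_1S+2\sum_i\varepsilon_i^2.$$
In the Condorcet market with $\sigma\ge1$ we have $\Lambda\le1$, $\eta\le2/\sigma$ and $S=\sigma$. Thus $\eta^2S\le4$, and $C_1$ is bounded independently of $\sigma$.

*Proof of (b).* By always staking $1$ on $x$, a trader would earn at least $\frac12(e^{-2/\sigma}r^x-1)$ in expectation. By (4) this is at most $\sigma$. So Lemma 3 applies with $\bar r=(2\sigma+1)e^{2/\sigma}$. It gives $\sum_i\varepsilon_i\le CM/V\le C$. It also gives a constant $C_2$ such that staking $s$ on $x$ earns at least $se_i^x-C_2s^2/V$.

Let $e_i=\max_x(e_i^x)_+$. If $e_i\ge2C_2/V$, the stake $1$ shows that $U_i\ge e_i/2$. Otherwise, the stake $Ve_i/(2C_2)$ shows that
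$$\frac{Ve_i^2}{4C_2}\le U_i\le|s_i|e_i.$$
In both cases $e_i\le2U_i+4C_2|s_i|/V$. As in (a), $\mathbb Ee_i\ge\frac12\mathbb E(q_i-\tau_i^x)_+$ for each $x$. Choosing $x$ with $\tau^x=\tau$ and summing,
$$\sum_i\mathbb E(q_i-\tau)_+\le4\sigma+8C_2+\sum_i\varepsilon_i.\qquad∎$$

Intuitively, every juror well above the cutoff can secure a profit, and all these profits come out of one subsidy. As jurors are added, the cutoff has to rise.

## 4 Truth-Tracking with Rational Traders

### 4.1 A jury theorem for markets

Lemma 1 shows that accuracy requires turnout. In the other direction, volume yields accuracy.

**Lemma 4.** *In the Condorcet market, if $r^A,r^B\le\theta<1$ and no stake exceeds $h$, then the error is at most $\exp\big(-(1-\theta)^2(1-\bar q)M/(8h)\big)$.*

*Proof.* Let $\Delta=P^x-P^{\bar x}=\sum_i(s_i^x-s_i^{\bar x})$ and $M_x=\sum_i\mathbb E_x|s_i|$. By Lemma 2,
$$\mathbb E_x\Delta\ge(1-\theta)\mathbb E_xP^x\ge(1-\theta)M_x/2.$$
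Take $t=(1-\theta)/(4h)$. Using independence and $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\mathbb P_x(\Delta\le0)\le\mathbb E_xe^{-t\Delta}\le\exp(-t\,\mathbb E_x\Delta+t^2hM_x)\le\exp\!\Big(-\frac{(1-\theta)^2M_x}{16h}\Big).$$
Finally, $M_x\ge2(1-\bar q)M$ by (1). ∎

Consider now an infinite sequence of jurors, and the market formed by the first $n$. Put
$$q_\infty=\inf\Big\{t:\sum_i\mathbb P(q_i>t)<\infty\Big\},\qquad H=\sum_{i=1}^\infty\mathbb E(q_i-q_\infty)_+^k.$$
By the Borel–Cantelli lemmas, $q_\infty=\limsup_iq_i$ almost surely.

**Theorem 2.** *Let the jurors have competences in $[1/2,\bar q]$ and be all risk neutral ($k=1$) or all risk averse with a common $\kappa$ ($k=2$).*

*(a) Suppose $q_\infty>1/2$ and $H<\infty$. For every sufficiently large fixed seed, the error of the Condorcet market tends to $0$ as $n\to\infty$, uniformly over equilibria.*

*(b) Otherwise, for every fixed seed there is $c>0$ such that, for all $n$ and all equilibria, every decision rule based on the orders errs with probability at least $c$. If $k=2$, the same holds over all $(\Lambda,S)$-markets, for any fixed $\Lambda$ and $S$.*

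*Proof of (a).* Fix $\sigma\ge1$. For $t<q_\infty$ the series $\sum_i\mathbb E(q_i-t)_+^k$ diverges, so Theorem 1 gives $\tau>t$ for large $n$. Thus $\delta=(q_\infty-\tau)_+$ tends to $0$, uniformly over equilibria.

Fix $\theta$ with $(1-q_\infty)/q_\infty<\theta<1$. For large $n$ we have $r^A,r^B\le\theta$. Lemma 3 with $\bar r=1$ then gives
$$e_i^x\le(b_i^x-\tau^x)(1+r^x)+C/V\le2(q_i-q_\infty)_++2\delta+C/V,$$
where $C$ depends only on $\bar q$. By (2), the traders' total expected profit is at least $\sigma(1-\theta)$. Hence
$$\sigma(1-\theta)\le2\sum_i\mathbb E\big[|s_i|(q_i-q_\infty)_+\big]+2\delta M+C.$$
The sum is at most $H$ if $k=1$. If $k=2$, it is at most $\sqrt{\kappa\sigma H/(1-\bar q)}$ by Cauchy–Schwarz and (6). For every sufficiently large $\sigma$ it follows that $\delta M\ge1$ for large $n$. So $M\to\infty$, and Lemma 4 with $h=1$ applies.

*Proof of (b).* Suppose first that $H=\infty$, and let $C$ be the constant of Theorem 1. There are $n_0$ and $d>0$ such that
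$$\sum_{i\le n_0}\mathbb E(q_i-q_\infty-2d)_+^k>C.$$
Thus $\tau>q_\infty+2d$ whenever $n\ge n_0$. At most $C/d^k$ jurors have $\varepsilon_i>d$. By (5), any other juror trades only if $q_i>q_\infty+d$. For all $n$, therefore,
$$K\le n_0+C/d^k+\sum_{i=1}^\infty\mathbb P(q_i>q_\infty+d)<\infty,$$
and Lemma 1 gives the claim.

In the remaining case $q_\infty=1/2$ and $H<\infty$, so $\sum_i\mathbb E(2q_i-1)^2<\infty$. The Hellinger affinity between the laws of the type profile in the two states is
$$\prod_{i\le n}\mathbb E\sqrt{1-(2q_i-1)^2}\ \ge\ \prod_{i=1}^\infty\big(1-\mathbb E(2q_i-1)^2\big)>0.$$
Even a rule that sees all types errs with probability at least a quarter of the squared affinity. ∎

Perfect majority never suffers when a juror becomes more competent. A market can suffer badly.

**Corollary 1.** *Fix $\sigma>0$, $q_0\in(1/2,\bar q)$, and either kind of population. There is a number $n_0$ with the following property. If $n_0$ jurors have competence $\bar q$ and any number of others have competence $q_0$, then none of the others trades in any equilibrium of the Condorcet market.*

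*Proof.* By Theorem 1, $\delta=\bar q-\tau\le(C/n_0)^{1/k}$. For large $n_0$ this gives $r^A,r^B\le1$. Lemmas 2 and 3 give $\varepsilon_i\le C/V\le C'\delta$. So $\tau-\varepsilon_i>q_0$ when $n_0$ is large, and (5) applies. ∎

With the $n_0$ experts present, the error is bounded away from zero. Without them it would decay exponentially, by the case $\alpha=0$ of the next theorem.

### 4.2 How fast markets learn

**Theorem 3.** *Let competences be i.i.d. with $\mathbb P(q_i\ge\bar q-\delta)=\Theta(\delta^\alpha)$ as $\delta\downarrow0$, where $\alpha\ge0$. Let traders be all risk neutral ($k=1$) or all risk averse with a common $\kappa$ ($k=2$), and fix $\sigma>0$. Uniformly over the equilibria of the Condorcet market, as $n\to\infty$,*
$$K=\Theta\big(n^{k/(k+\alpha)}\big),\qquad\text{error}=\exp\!\big(-\Theta(n^{k/(k+\alpha)})\big).$$
*The lower bound on the error holds for every decision rule based on the orders. If $k=2$, it holds in all $(\Lambda,S)$-markets, for any fixed $\Lambda$ and $S$.*

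*Proof.* Put $d_n=n^{-1/(k+\alpha)}$, so that $nd_n^\alpha=d_n^{-k}=n^{k/(k+\alpha)}$. If $\delta=\bar q-\tau$ is positive, then
$$\mathbb E(q_i-\tau)_+^k\ge(\delta/2)^k\,\mathbb P(q_i\ge\bar q-\delta/2)\ge c\,\delta^{k+\alpha}.$$
Theorem 1 therefore gives $\bar q-\tau\le Cd_n$. It also shows that at most $Cd_n^{-k}$ jurors have $\varepsilon_i>d_n$. By (5), every other juror trades with probability $O(d_n^\alpha)$. So $K=O(d_n^{-k})$, and Lemma 1 gives the lower bounds on the error.

In the Condorcet market, $\bar q-\tau\le Cd_n$ implies $r^A,r^B\le\rho+O(d_n)$. Lemma 2 gives $M=\Omega(1/d_n)$, and Lemma 3 gives $\varepsilon_i=O(d_n)$. All edges are thus at most $Cd_n$. If $k=2$, the first part of (6) then shows that all stakes are $O(d_n)$. For both values of $k$, Lemma 4 applies with $h=O(d_n^{k-1})$ and bounds the error by $\exp(-cd_n^{-k})$. By Lemma 1, this in turn forces $K=\Omega(d_n^{-k})$. ∎

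A density with a finite positive limit at $\bar q$ has $\alpha=1$, which gives the exponents $\sqrt n$ and $n^{2/3}$.

*Remark 1.* Let $k=2$, $\alpha>0$ and $1\le\sigma\le n$. Repeating the first paragraph of the proof with the constant $C'\sigma$ of Theorem 1 and $d_n=(\sigma/n)^{1/(2+\alpha)}$ gives $K=O\big(n(\sigma/n)^{\alpha/(2+\alpha)}\big)$. So the Condorcet market can match the exponential accuracy of simple majority only if its seed grows linearly in $n$.

### 4.3 The election held by a rational market

With a common utility we can identify the weighted majority that the market implements in the limit. Define
$$\varphi(\theta)=\int_0^1\big(1-\bar qe^{-\theta t}-(1-\bar q)e^{\theta t}\big)\,dt,\qquad J=\max_{\theta\in\mathbb R}\varphi(\theta)>0.$$

**Theorem 4.** *Let competences be i.i.d. with $\mathbb P(q_i\ge\bar q-\delta)\sim f\delta$ as $\delta\downarrow0$, where $f>0$. Let all traders have the same risk-averse utility $v$, twice differentiable at $0$ with $v''(0)=-\gamma$. Fix $\sigma>0$ and put*
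$$\delta_n=\left(\frac{3\gamma\sigma(1-\bar q)(2\bar q-1)}{fn}\right)^{1/3}.$$
*Uniformly over the equilibria of the Condorcet market and over jurors and types, as $n\to\infty$, juror $i$ backs only her own signal and stakes*
$$|s_i|=\frac{(q_i-\bar q+\delta_n)_++o(\delta_n)}{\gamma(1-\bar q)}.$$
*The turnout is $(1+o(1))fn\delta_n$, and the error is $\exp\big(-(J+o(1))fn\delta_n\big)$.*

*Proof.* Take any sequence of equilibria and let $d_n=n^{-1/3}$. The proof of Theorem 3 shows that $V=\Omega(1/d_n)$, that stakes are $O(d_n)$, and that $\tau_i^x\ge\bar q-O(d_n)>1/2$. So jurors back only their own signals, and only when $q_i\ge\bar q-O(d_n)$. Hence $m_i=O(d_n^2)$, and Lemma 3 gives $r_i^x-r^x=o(d_n)$.

Both $r^x$ are at most $\rho+O(d_n)$, and their product is at least $\rho^2$. Thus $r^x=\rho+O(d_n)$, and $\delta^x=\bar q-\tau^x$ is $O(d_n)$ in absolute value.

*The odds concentrate.* In state $x$, the variables $W,T$ in the proof of Lemma 3 have means of order $V$ and variances at most $2M=o(V^2)$. So $R_i^x-\mathbb E_xP^{\bar x}/\mathbb E_xP^x$ tends to $0$ in probability, uniformly in $i$. The fourth moment bound upgrades this to $L^2$. Since $r_i^x\to\rho$,
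$$\frac{\mathbb E_xP^{\bar x}}{\mathbb E_xP^x}\to\rho,\qquad\mathbb E_x(R_i^x)^2\to\rho^2.\tag{7}$$

*The stakes.* Consider a juror with signal $x$ and $q_i=\bar q-O(d_n)$ who stakes $s=O(d_n)$. Her expected profit is $se_i^x-O(s^2/V)$, where $e_i^x=(q_i-\tau^x)/\bar q+o(d_n)$. Her odds are $R_i^xW/(W+s)=(1-o(1))R_i^x$.

Expand $v(z)=z-\gamma z^2/2+o(z^2)$. By (3) the remainder is $O(z^2)$ on $z\ge-1/2$, so the fourth moment bound lets us take expectations. Using (7) and $\bar q\rho^2+1-\bar q=\rho$, her expected utility is
$$\frac{s(q_i-\tau^x)}{\bar q}-\frac{\gamma\rho}2s^2+o(d_n^2),$$
uniformly. The quadratic is strongly concave, so every optimal stake is
$$\frac{(q_i-\tau^x)_+}{\gamma(1-\bar q)}+o(d_n).\tag{8}$$
The stake is zero if $q_i<\tau_i^x=\tau^x+o(d_n)$.

*The cutoffs.* For $j\ge1$ we have $\mathbb E(q_i-\bar q+\delta)_+^j\sim f\delta^{j+1}/(j+1)$ as $\delta\downarrow0$. So (8) gives
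$$\mathbb E_xP^x=\frac{n\bar qf(\delta^x)_+^2}{2\gamma(1-\bar q)}+o(nd_n^2),\qquad\mathbb E_{\bar x}P^x=\rho\,\mathbb E_xP^x+o(nd_n^2).$$
As $\mathbb E_xP^x\ge cV=\Omega(nd_n^2)$, both $\delta^x$ are positive and of order $d_n$. The first limit in (7) then gives $\delta^A\sim\delta^B$. Computing total expected profit from (8) on one side and from (2) on the other,
$$\frac{nf(\delta^A)^3}{3\gamma\bar q(1-\bar q)}=\sigma(1-\rho)+o(1).$$
Hence $\delta^A\sim\delta^B\sim\delta_n$. This proves the claims on stakes and turnout.

*The error.* Let $X_n=\gamma(1-\bar q)(P^x-P^{\bar x})/\delta_n$. In state $x$ this is a sum of $n$ independent bounded terms, each nonzero with probability $(1+o(1))f\delta_n$. A nonzero term has asymptotically uniform magnitude on $[0,1]$ and an asymptotically independent sign, positive with probability $\bar q$. Thus, for every real $\theta$,
$$\frac1{fn\delta_n}\ln\mathbb E_xe^{-\theta X_n}\to-\varphi(\theta).$$
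The limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [6], $X_n/(fn\delta_n)$ obeys a large deviation principle with speed $fn\delta_n$ and rate $I(u)=\sup_\theta(\varphi(\theta)-\theta u)$. This rate is finite and convex, and vanishes at $\varphi'(0)>0$. Its infimum over $u<0$ and over $u\le0$ is therefore $I(0)=J$. ∎

Price-taking Kelly traders vote with weights $q_i-1/2$ [1]. Rational Kelly traders vote with weights $(q_i-\bar q+\delta_n)_+$, which vanish for all but a fraction of order $n^{-1/3}$ of the jury.

## 5 Perfect Elections with Rational Traders

The preceding results concern stakes of money at common odds. We now keep sealed orders, voluntary participation and a bounded loss, but change how orders are stated and filled.

Let $\bar z=2\ln(1/\rho)$, fix $0<\ell\le1/(4\bar z)$, and put $p(y)=1/(1+e^{-y})$. In the *batch market*, each juror submits a sealed order $z_i\in[-\bar z,\bar z]$. It buys $\ell|z_i|$ securities, on $A$ if $z_i>0$ and on $B$ if $z_i<0$. The orders are filled in a uniformly random sequence by Hanson's logarithmic market maker [9]. If the orders filled before that of $i$ sum to $y$, then
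$$\pi_i=\ell\int_0^{z_i}\big(\mathbf 1_A-p(y+t)\big)\,dt,$$
where $\mathbf 1_A$ indicates $\omega=A$. The closing price of $A$ is $p(\sum_iz_i)$, and the operator loses at most $\ell\ln2$. The rules do not depend on $n$, and equilibria exist as in Section 2.2.

When conditionally independent traders face this market maker openly and in turn, truthful trading is known to be an equilibrium [4]. Here they see neither the price nor their position. The averaging over positions in the proof is the one behind the potential of the Shapley value [10].

**Theorem 5.** *Consider the batch market with competences in $[1/2,\bar q]$.*

*(a) With risk-neutral traders and any $F_1,\dots,F_n$, the unique equilibrium is $z_i=\lambda_i$. The closing price is the probability of $A$ given all types, and the market's decision is that of perfect majority.*

*(b) Let competences be i.i.d. from some $F$ not concentrated at $1/2$, and let traders be risk averse with a common $\kappa$. For every $\epsilon>0$ there is $\ell_0>0$, depending only on $\epsilon,F,\bar q,\kappa$, such that for $\ell\le\ell_0$ and all $n$, every equilibrium has error at most $(\beta+\epsilon)^n$.*

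*Proof.* Concavity and (3) give $|v_i'(z)-1|\le4\kappa|z|$ for $|z|\le1/4$, by comparing $v_i'(z)$ with the slope of the chord between $z$ and $2z$. As $|\pi_i|\le\ell\bar z$, we have $|v_i'(\pi_i)-1|\le\xi$, where $\xi=0$ in (a) and $\xi=4\kappa\ell\bar z$ in (b).

Fix an equilibrium. Let $Y_j$ and $L_j$ be the sums of the $z_i$ and of the $\lambda_i$ over the first $j$ jurors in the random sequence. Put
$$g_j=|\mathbf 1_A-p(Y_j)|,\qquad G=\sum_{j=1}^n\mathbb Eg_j.$$
For $a\in\{1,2\}$ the order $a\lambda_i$ is feasible. So the derivative of the expected utility of $i$ in the direction $a\lambda_i-z_i$ is not positive. Sum these conditions over $i$, and note that the juror in position $j$ is uniformly distributed within the set of the first $j$. This gives
$$\sum_{j=1}^n\frac1j\,\mathbb E\big[(\mathbf 1_A-p(Y_j))(aL_j-Y_j)\big]\le2\bar z\xi G.\tag{9}$$

Take $a=1$. Given the identities, types and orders of the first $j$ jurors, $\mathbf 1_A$ has mean $p(L_j)$. The $j$th expectation in (9) is therefore $\mathbb E[(p(L_j)-p(Y_j))(L_j-Y_j)]\ge0$. Keeping only $j=1$,
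$$\frac{p'(\bar z)}n\sum_i\mathbb E(z_i-\lambda_i)^2\le2\bar z\xi G.\tag{10}$$
In (a) this forces $z_i=\lambda_i$. Conversely, if all jurors order $\lambda_i$, the price after each order is the posterior given the types so far. Each juror's first-order condition then holds, and her profit is concave in her order. This proves (a).

For (b) we bound $G$ by taking $a=2$. Let $\chi=1$ in state $A$ and $\chi=-1$ in state $B$. The variables $\chi\lambda_i$ are i.i.d. and bounded, with mean $\mu>0$. The $j$th term of (9) is
$$\mathbb E\big[g_j\,(2\chi L_j-\chi Y_j)/j\big].$$
The factor multiplying $g_j$ is always at least $-2\bar z$. It is at least $\mu/2$ unless $\chi L_j<\mu j/2$ or $\chi Y_j>\mu j/2$. The first event has probability at most $e^{-cj}$ by Hoeffding's inequality. On the second, $g_j=p(-\chi Y_j)\le e^{-\mu j/2}$. Summing over $j$, (9) gives
$$\tfrac\mu2G-C\le2\bar z\xi G.$$
So $G\le4C/\mu$ whenever $\xi\le\mu/(8\bar z)$. Then (10) yields $\frac1n\sum_i\mathbb E|z_i-\lambda_i|\le C\sqrt\xi$.

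Finally, $\mathbb E_xe^{-\chi\lambda_i/2}=\beta$. By Markov's inequality, the inequality of arithmetic and geometric means, and (1),
$$\mathbb P_x(\chi Y_n\le0)\le\prod_i\mathbb E_xe^{-\chi z_i/2}\le\Big(\frac1n\sum_i\mathbb E_xe^{-\chi z_i/2}\Big)^n\le\big(\beta+C\sqrt\xi\big)^n.$$
The constants do not depend on $\ell$, so it suffices to take $\ell_0$ small. ∎

## 6 Numerical Examples

**One expert.** Take Kelly traders, seed $\sigma=5/11$, and competences $(0.9,0.6,\dots,0.6)$. Suppose that only the expert trades. Her objective
$$0.9\ln\Big(1+\frac{s\sigma}{\sigma+s}\Big)+0.1\ln(1-s)$$
is concave and has derivative zero at $s=\sigma$. The odds on the true state are then $1/2$ when she is right and $2$ when she is wrong, so their mean is $0.65$. Every other juror has an edge of at most $0.6\cdot1.65-1<0$ and abstains. This is an equilibrium with accuracy $0.9$ for every $n$, whereas the accuracy of simple majority tends to $1$.

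**Converging competences.** Let $q_i=0.7+0.1\,i^{-a}$ with $a>0$. Simple majority has exponentially small error for every $a$. By Theorem 2, some finite seed gives a vanishing error with Kelly traders exactly when $a>1/2$, and with risk-neutral traders exactly when $a>1$. The juries on which the market fails are the more competent ones.

**Uniform competences.** Let the $q_i$ be uniform on $[0.5,0.9]$. For Kelly traders and $\sigma=1$, Theorem 4 applies with $f=2.5$, $\gamma=1$ and $J\approx0.304$. The leading terms are as follows.

| Mechanism | Turnout | $-\ln(\text{error})$ |
|---|---|---|
| Condorcet market, risk-neutral traders | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| Condorcet market, Kelly traders | $1.14\,n^{2/3}$ | $0.35\,n^{2/3}$ |
| Simple majority | $n$ | $0.087\,n$ |
| Perfect majority; batch market with risk-neutral traders | $n$ | $0.128\,n$ |

## 7 Discussion and Outlook

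An election can use any juror who beats a coin. A large Condorcet market with a fixed seed and rational traders can use only jurors who come close to the other traders in competence. Its accuracy therefore depends on the upper tail of the competences, and Theorems 2 to 4 quantify this dependence. The aim of [1], optimal weights without eliciting competences, remains attainable once the trading rule is changed as in Theorem 5.

The analysis has three main limitations. First, it retains a binary state, a uniform prior and conditionally independent signals, and it needs competences bounded away from $1$. Second, the negative results concern the markets of Definition 2. They do not cover repeated trading or price-contingent bids, where aggregation results are known [18,21], nor individual payments such as scoring rules and wagering mechanisms [5,12]. Third, Theorem 2 says when a finite seed suffices but does not give the least one, and it does not treat populations that mix risk-neutral and risk-averse traders. A natural next question is how many rounds of sealed stakes, with prices announced in between, a Condorcet market with a fixed subsidy needs in order to match an election.
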